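# Sparse principal component analysis with unknown nonignorable dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-cell RNA sequence data, the chance that an entry is recorded depends both on its value and on the state of the cell. We study estimation of a sparse principal subspace when this chance is the product of an unknown gene-specific function of the value and a factor that may depend arbitrarily on the latent scores. The score distribution is also unknown. When the loadings are bounded relative to the noise, a two-step procedure attains the minimax rate of complete Gaussian data. The dropout functions need not be smooth, monotone or everywhere positive. A version of the procedure runs in polynomial time under the usual sample size condition. For loadings of size β, the cost of unknown dropout is exponential in β², and no method avoids it. Consequently, strengthening the signal can change the minimax rate from parametric to logarithmic.

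*Key words and phrases.* PCA, missing not at random, minimax rate, instrumental variables, single-cell data.

## 1. Introduction

Principal component analysis (PCA) is usually the first step in the analysis of single-cell RNA sequence (scRNA-seq) data. Since few genes distinguish the cell types, the target is a principal subspace supported on a small set of genes. Suppose there are $n$ cells, $p$ genes and $s\le\sqrt p$ relevant genes. For complete Gaussian data with fixed rank, unit noise and spikes of order $\lambda$, the minimax squared error is of order

$$1\wedge\frac{(1+\lambda)\,s\log p}{n\lambda^2}\tag{1}$$

(Birnbaum et al. (2013), Cai, Ma and Wu (2013), Vu and Lei (2013)).

In practice many entries drop out, and whether an entry drops out depends on its value. Park and Zhao (2019) proposed a sparse PCA method for such data and tested it on eight dropout functions. Their theory, however, concerns observation probabilities $p_{ij}$ that depend on the model parameters rather than on the realized data. It leaves open whether the subspace is even identified under unknown value-dependent dropout, and what such dropout costs.

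We answer these questions in a model that combines both kinds of missingness. The expression vector of a cell is

$$X=\mu+Bu+W\in\mathbb R^p,\qquad W\sim N(0,I_p),\tag{2}$$

where $u\in\mathbb R^r$ is the score vector. Its entries are observed with probabilities

$$P(X_j\text{ is observed}\mid u,\rho,W)=\rho_j\,\pi_j(X_j).\tag{3}$$

The functions $\pi_1,\dots,\pi_p$ are unknown and only measurable. The capture rates $\rho=(\rho_1,\dots,\rho_p)$ are unobserved and vary from cell to cell. The joint law of $(u,\rho)$ is unknown, so the cells may form clusters or trajectories, and each cell type may have its own capture rate for each gene. Let $\beta$ bound the row norms of $B$. We prove the following.

1. The subspace $\mathrm{span}(B)$ can be estimated at rate (1) times $e^{C(1+\beta^2)}$. For bounded $\beta$, unknown dropout therefore leaves the minimax rate unchanged. The root-$n$ rate holds even with $2r+1$ genes, where no cell's score can be estimated consistently.
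2. A factor exponential in $\beta^2$ is necessary, even for symmetric monotone dropout functions of the kind used by Park and Zhao.
3. For fixed rank, the upper bound is attained in polynomial time once $n\ge e^{C(1+\beta^2)}s^2\log p/\lambda^2$.

Most theory for PCA with missing entries takes the missingness to be independent of the data (Lounici (2013), Elsener and van de Geer (2018), Zhu, Wang and Samworth (2022)). Pierson and Yau (2015) fit a parametric dropout function. Sportisse, Boyer and Josse (2020) allow nonignorable missingness, with Gaussian scores and pivot variables that do not drive the missingness. Bhattacharyya et al. (2025) learn a Gaussian law under known censoring. Chen et al. (2026) link the missingness to latent factors through a logistic model, independently of the noise.

The closest works are Li et al. (2024) and A, Zhang, Zeng and Zhang (2025). They use the fact that selection on the value preserves an exponential family, and the second paper treats probabilities $a_{ij}\pi(X_{ij})$ with one common $\pi$. Both estimate the whole mean matrix, whose squared error per entry cannot be of smaller order than $1/(n\wedge p)$. Such bounds do not vanish for a fixed number of genes, and they say nothing about a sparse spike of bounded size. Ma and Genton (2010) use sufficiency to remove an unknown latent distribution when the response model is parametric. For binary responses, Cui and Xu (2026) show that an unrestricted latent distribution destroys exact identification for every finite $p$. In (2)–(3) both the latent law and the selection functions are unrestricted, and the parametric rate is nevertheless attainable.

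The remainder of this section gives the notation, the idea and the model. Section 2 describes the estimator, Section 3 states its properties and Section 4 treats computation. All proofs are in the Supplementary Material at the end of the paper.

### 1.1. Some notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sigma_r(\cdot)$ for the spectral norm, Frobenius norm and $r$th singular value. For random variables, $\|\cdot\|_{L^2}$ and $\|\cdot\|_{\psi_2}$ are the $L^2$ and sub-Gaussian norms. The standard normal density is $\phi$, and $e_k$ is a coordinate vector.

The rows of $B$ are $b_j^T$, and $S=\{j:b_j\ne0\}$. For $T\subseteq[p]=\{1,\dots,p\}$, $B_T$ is the submatrix with rows in $T$. The letter $C$ denotes constants that depend only on $r$ and on the constant $K$ below.

### 1.2. Motivation of the proposed method

Take a set $T$ of $r+1$ genes. Given $(u,\rho)$, the density of observing all of them with values $x$ factors as

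$$\Big\{\prod_{j\in T}\pi_j(x_j)\phi(x_j-\mu_j)\Big\}\times\{\text{a function of }(u,\rho)\}\times\exp(u^TB_T^Tx).$$

The first factor cancels from the posterior law of $(u,\rho)$. Hence the regression of any function of the *other* genes on $x$ depends on $x$ only through $B_T^Tx$. This regression is smooth, however rough the $\pi_j$ are. Its flat directions reveal linear relations among the rows of $B$, and these relations determine $\mathrm{span}(B)$.

The other genes thus act as instruments, as in Madansky's (1964) approach to factor analysis. We detect flat directions by partialling out, following Robinson (1988).

The main difficulty is to find strong instruments. A single gene is too weak when the signal is spread over many genes, and the principal components of the observed data are biased. We show that the biased components, multiplied by products of observation indicators, contain instruments of optimal strength.

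### 1.3. Model

The $n$ cells are independent and identically distributed. Each has a latent state $\omega=(u,\rho)$, independent of $W$. Given $(\omega,W)$, the entries of (2) are observed independently with probabilities (3). We see the observed values and their positions. The mean $\mu$ and the functions $\pi_j:\mathbb R\to[0,1]$ are unknown.

Fix $r\ge1$ and $K\ge1$. For $s\le p$ and $\lambda,\beta>0$, let $\mathcal P(s,\lambda,\beta)$ be the class of models satisfying three conditions.

**Condition 1.** $Eu=0$, $Euu^T=I_r$ and $E\exp(\|u\|^2/K)\le2$.

**Condition 2.** $|S|\le s$, $\|B\|_2^2\le K\lambda$ and $\max_j\|b_j\|\le\beta$. Moreover, $\sum_{j\notin T}b_jb_j^T\succeq\lambda I_r$ whenever $|T|\le r+1$.

**Condition 3.** For every $j$, $1/K\le\rho_j\le1$ and $E\pi_j(X_j)\ge1/K$.

All eight dropout functions $g=1-\pi$ of Park and Zhao (2019) satisfy Condition 3 with an absolute $K$. The last part of Condition 2 is a row deletion condition of the type introduced by Anderson and Rubin (1956). If $\lambda$ is bounded, we may take $\beta^2=K\lambda$, and the bound on the rows is then no restriction.

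Let $V$ be an orthonormal basis of $\mathrm{span}(B)$. The loss is $L(V,\widehat V)=\|VV^T-\widehat V\widehat V^T\|_F^2$.

## 2. Proposed method

Fix a confidence parameter $t\ge\log p$ and put

$$\Lambda=e^{1+\beta^2},\qquad \tau^2=\frac{(1+\lambda)t}{n\lambda},\qquad \delta^2=\frac{s\tau^2}{\lambda}=\frac{(1+\lambda)st}{n\lambda^2}.$$

Split the cells into four parts $\mathcal D_1,\dots,\mathcal D_4$ of size $\lfloor n/4\rfloor$. The method uses a window half-width $\ell$ and a threshold $\Lambda^{C_1}\tau$, specified in Section 2.3. Ties and undefined quantities are resolved arbitrarily.

### 2.1. Step 1: Constructing instruments

**(a) Windows.** For each gene $j$, consider its observed values in $\mathcal D_1$. Among those between the two quartiles, choose $x_j$ so that $[x_j-\ell,x_j+\ell]$ contains the most observed values. For any cell, define

$$Y_j=(X_j-x_j)/\ell,\qquad O_j=1\{X_j\text{ is observed and }|Y_j|\le1\},\qquad O_J=\prod_{j\in J}O_j.$$

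**(b) Centering.** Let $\hat y_j$ be the mean of $Y_j$ over the cells of $\mathcal D_2$ with $O_j=1$. Put $Z_j=O_j(Y_j-\hat y_j)$.

**(c) Screening.** Let $\widehat\Gamma$ be the average of $ZZ^T$ over $\mathcal D_3$, with its diagonal set to zero. Choose

$$\widetilde S\in\operatorname*{argmin}_{|S'|=s}\ \max\{\|\widehat\Gamma_{R,R}\|_2:\ |R|\le s,\ R\cap S'=\emptyset\}.\tag{4}$$

**(d) Instruments.** For $Q\subseteq[p]$, let $\mathcal W(Q)$ consist of the vectors $e_k$, $k\notin Q$, together with an orthonormal eigenbasis of $\widehat\Gamma_{R,R}$ for $R=\widetilde S\setminus Q$, padded with zeros. For $|T|=r+1$, the family $\mathcal I_T$ consists of

$$O_J\quad(J\subseteq T^c,\ |J|=r),\qquad\lambda^{-1/2}O_J\,w^TZ\quad(J\subseteq T^c,\ |J|=r-1,\ w\in\mathcal W(T\cup J)).$$

It has at most $3p^r$ members. None of them involves a cell's entries in $T$.

### 2.2. Step 2: Finding linear relations among the loadings

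Let $|T|=r+1$ and let $v\in\mathbb R^T$ be a unit vector. Write $\mathbb E_N$ for the average over the $N$ cells of $\mathcal D_4$ with $O_T=1$. On these cells, regress $v^TY_T$ by least squares on all polynomials of degree at most $k=\lceil\log_2n\rceil$ in $Y_T-vv^TY_T$. Call the residual $\varepsilon$, and set

$$\Phi(T,v)=\max_{I\in\mathcal I_T}|\mathbb E_N(\varepsilon I)|.$$

Lemma S5 shows that this statistic measures $\|B_T^Tv\|$, up to constant factors and an error of order $\tau$.

Let $\mathcal G=(\tau/\sqrt\lambda)\mathbb Z^r\cap[-1,1]^r$. For $|A|=r$, $j\notin A$ and $c\in\mathcal G$, write $\Phi(A,j,c)$ for $\Phi(A\cup\{j\},v)$ with $v$ proportional to $(-c,1)$.

**Algorithm (Step 2).**

1. Choose anchor genes $\widehat A\in\operatorname{argmin}_{|A|=r}\max_{j\notin A}\min_{c\in\mathcal G}\Phi(A,j,c)$.
2. For $j\notin\widehat A$, set $\hat c_j=0$ if $\Phi(\widehat A,j,0)\le\Lambda^{C_1}\tau$. Otherwise let $\hat c_j$ minimize $\Phi(\widehat A,j,\cdot)$ over $\mathcal G$.
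3. Let $\widehat\Theta\in\mathbb R^{p\times r}$ have $\widehat\Theta_{\widehat A}=I_r$ and remaining rows $\hat c_j^T$.
4. Return an orthonormal basis $\widehat V$ of $\mathrm{span}(\widehat\Theta)$ and its row support $\widehat S$.

### 2.3. Choosing the tuning parameters

We take $\ell=\Lambda^{-C_0}$. First $C_0$ and then $C_1$ are chosen as sufficiently large constants depending on $(r,K)$. The procedure uses the parameters of the class, but nothing about $\mu$, the $\pi_j$ or the law of $\omega$.

## 3. Theoretical properties

All of $p,s,\lambda,\beta$ may vary with $n$.

### 3.1. Main results

**Theorem 1.** *There is $C=C(r,K)$ such that, for every model in $\mathcal P(s,\lambda,\beta)$ and every $t\ge\log p$, with probability at least $1-e^{-t}$,*

$$L(V,\widehat V)\le e^{C(1+\beta^2)}\,\frac{(1+\lambda)\,s\,t}{n\lambda^2}.\tag{5}$$

*If the right side is at most one, then on the same event $\{j:\|b_j\|>\Lambda^C\tau\}\subseteq\widehat S\subseteq S$.*

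Define the minimax risk by

$$\mathcal R=\inf\Big\{\eta:\ \inf_{\widehat V}\sup_{\mathcal P(s,\lambda,\beta)}P\big(L(V,\widehat V)>\eta\big)\le1/3\Big\}.$$

Condition 2 forces $p\ge3$, so (5) with $t=\log p$ bounds $\mathcal R$ from above.

**Theorem 2.** *There are $K_0,c_0>0$, depending only on $r$, with the following property. Let $K\ge K_0$, $n\ge2$ and $K_0\lambda/s\le\beta^2\le\lambda$.*

*(a) If $s\le\sqrt p$, then $\mathcal R$ is at least $c_0$ times (1). This holds even with Gaussian scores and no missing entries.*

*(b) If $\beta\ge1$, then*

$$\mathcal R\ge\frac{c_0}{\beta^2}\min\Big\{\frac{e^{\beta^2/4}}n,\ \frac1{\log n}\Big\}.$$

*This holds even if $\mu=0$, $\rho_j\equiv1$, the scores are uniform on $\{\pm1\}^r$ and are revealed, and every $\pi_j$ is even, nondecreasing on $[0,\infty)$ and takes values in $[1/3,2/3]$.*

Part (a) is the classical bound, verified within our class. Combining it with Theorem 1 gives the minimax rate.

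**Corollary 1.** *Under the conditions of Theorem 2(a), if $\beta$ is bounded, then*

$$\mathcal R\asymp1\wedge\frac{(1+\lambda)s\log p}{n\lambda^2}.$$

**Remark 1 (Identification).** Fix $p$. Suppose that $u$ is standardized and sub-Gaussian, the $\rho_j$ are bounded away from zero, no $\pi_j$ vanishes almost everywhere, and $B$ keeps rank $r$ after any $r+1$ rows are deleted. Any two such models lie in a common class $\mathcal P$. By Theorem 1, the subspace is identified and is estimable at the root-$n$ rate. A generic $B$ with $2r+1$ nonzero rows qualifies.

**Remark 2 (A stronger signal can be harder).** Fix $s\ge K_0$ and $p\ge s^2$, and let $\beta^2=\lambda$. At $\lambda=1$ the risk is of order $1/n$. At $\lambda=4\log n$ it is at least of order $1/\log^2n$. Overlapping cell types pass through the same part of a dropout function, and its effect cancels when they are compared. Well-separated types pass through different parts, which can shift each type separately.

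**Remark 3 (The structural assumptions).** The product form (3) cannot simply be dropped. Let $u=\pm1$ and allow the observation probability to be any function of $(x,u)$. Then loadings $b$ and $b'$ can both produce the observed subdensity $\phi(x-bu)\wedge\phi(x-b'u)$.

Some redundancy among the rows is also needed. A lone relevant gene with law $N(0,1+\lambda)$ and $\pi(x)=\exp\{-\lambda x^2/(2+2\lambda)\}$ is indistinguishable from a pure noise gene observed with probability $(1+\lambda)^{-1/2}$.

## 4. Computational algorithm

For fixed $r$, only (4) requires a search of exponential size. We may replace it by

$$\widetilde S=\text{the }s\text{ indices }j\text{ with the largest values of }\max_k|\widehat\Gamma_{jk}|.\tag{6}$$

**Theorem 3.** *There is $C=C(r,K)$ such that, if $n\ge e^{C(1+\beta^2)}s^2t/\lambda^2$, then Theorem 1 holds with (6) in place of (4). Whenever the bound (5) is nontrivial, this estimator uses $(np)^{O(r)}$ arithmetic operations and eigendecompositions.*

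For bounded $\beta$ and $t=\log p$, this is the usual sample size condition for thresholding with complete data (Johnstone and Lu (2009)).

## 5. Discussion

When no gene is much stronger than the noise, the principal subspace can be estimated at the complete-data rate without modelling or estimating the dropout mechanism. When some genes are much stronger, Theorem 2(b) shows that further information about the mechanism is needed, and that monotonicity is not enough.

The results have limits. The constants in the exponents of Theorems 1 and 2(b) do not match, and for growing $\beta$ we do not determine whether the exponential factor must multiply $\log p$. The rank and $K$ are fixed. The proof uses Gaussian noise of known common variance. The tuning is not adaptive and the constants are large, so we make no claim about numerical performance.

## Supplementary Material: Proofs

### S.1. Conventions

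We use three sizes of constants, each of which may change from line to line. As before, $C$ depends only on $(r,K)$. The letter $G$ stands for $\Lambda^C$, and $M$ stands for $(\Lambda/\ell)^C$. These exponents do not depend on $C_0$. Only finitely many $G$ occur, so we can fix $C_0$ to make every product $G\ell$ as small as needed. Each $M$ is then a fixed power of $\Lambda$.

Since $L\le2r$, we may assume that the right side of (5) is below $2r$. By taking its constant large, we may therefore assume $\delta\le1/M$ for each $M$ that occurs. Condition 2 gives $\lambda\le s\beta^2$, and hence

$$t/n\le\tau^2\le\beta^2\delta^2,\qquad st/n\le\lambda\delta^2,\qquad\sqrt{st/n}\le\lambda\delta.\tag{7}$$

In particular, $n\ge Mt$.

"With high probability" (w.h.p.) means with probability at least $1-e^{-t}/100$, given the earlier parts of the sample. Fewer than 100 such events are used. Since $t\ge\log p>1$, union bounds over $p^C$ events change only constants. Expectations refer to a new cell, with the quantities already computed held fixed. We write

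$$\bar f=E(f\mid\omega),\qquad\theta_j=b_j^Tu,\qquad U=1+\|u\|.$$

Given $\omega$, the data of different genes are independent. By Condition 1, there is $R_0\le C$ such that $\mathcal E=\{\|u\|\le R_0\}$ satisfies

$$E\{1_{\mathcal E}(z_0+z^Tu)^2\}\ge(z_0^2+\|z\|^2)/2\qquad\text{for all }z_0\in\mathbb R,\ z\in\mathbb R^r.\tag{8}$$

Besides the Hoeffding and Bernstein inequalities, we use two standard facts about $N$ independent copies (Vershynin (2018), Chapters 4 and 8). Each holds with probability at least $1-2e^{-x}$.

- **(F1)** Suppose all unit projections of a centered vector in $\mathbb R^s$ have $\psi_2$ norm at most $C$. Then its sample second moment matrix has spectral error at most $C\{\sqrt{(s+x)/N}+(s+x)/N\}$.
- **(F2)** Over a class of sets of VC dimension $d$, empirical frequencies have uniform error at most $C\sqrt{(d+x)/N}$.

### S.2. The windowed data

**Lemma S1.** *W.h.p., for every $j$ there are a probability density $h_j\le G$ on $[-1,1]$ and a positive function $a_j=a_j(\omega)$ such that*

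$$P(O_j=1,\,Y_j\in dy\mid\omega)=\ell\,a_j\,e^{\ell y\theta_j}h_j(y)\,dy,\qquad a_je^{\ell|\theta_j|}\le C,\qquad a_j\ge1/G\ \text{ on }\mathcal E.\tag{9}$$

*Proof.* Gene $j$ is observed with probability at least $K^{-2}$. For $\varrho=10K(1+\beta)$, Chebyshev's inequality gives $P(|X_j-\mu_j|>\varrho)\le K^{-2}/100$. Apply (F2) to the events that $X_j$ is observed in a given interval. Both empirical quartiles then lie within $\varrho$ of $\mu_j$, so $d_j=x_j-\mu_j$ satisfies $|d_j|\le\varrho$.

Cover the interquartile range by intervals of length $\ell$. This shows that the chosen window has empirical frequency at least $\ell/(C\varrho)$. By (F2), $P(O_j=1)\ge\ell/G$. The density of $X_j$ is at most one, so $\int_{-1}^1\pi_j(x_j+\ell y)\,dy\ge1/G$.

The conditional subdensity of $Y_j$ is $\ell\rho_j\pi_j(x_j+\ell y)\phi(d_j+\ell y-\theta_j)$. It has the form (9) with

$$h_j(y)=z_j^{-1}\pi_j(x_j+\ell y)e^{-\ell yd_j-\ell^2y^2/2},\qquad a_j=z_j\rho_j\phi(d_j-\theta_j),$$

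where $z_j$ normalizes $h_j$. Since $\ell\varrho\le1$, we have $1/G\le z_j\le C$ and $h_j\le G$. Also $\ell|\theta_j|\le1+|d_j-\theta_j|$, which gives $a_je^{\ell|\theta_j|}\le C$. On $\mathcal E$ we have $|d_j-\theta_j|\le C(1+\beta)$, which gives $a_j\ge1/G$. ∎

Let $m_j$ and $\nu_j$ be the mean and variance of $h_j$. Since $h_j\le G$, we have $1/G\le\nu_j\le1$. Write $a_J=\prod_{j\in J}a_j$ and $\nu_J=\prod_{j\in J}\nu_j$. Put

$$Z_j^\circ=O_j(Y_j-m_j),\qquad\alpha_j=m_j-\hat y_j,\qquad\text{so that }Z_j=Z_j^\circ+\alpha_jO_j.$$

Expanding the exponential in (9) gives, for $|J|\le r$,

$$\bar O_J/\ell^{|J|}\le C,\qquad|\bar O_J/\ell^{|J|}-a_J|\le G\ell U,\tag{10}$$

$$|\bar Z_j^\circ|\le C|\theta_j|,\qquad|\bar Z^\circ_j/\ell^2-a_j\nu_j\theta_j|\le C\ell\theta_j^2.\tag{11}$$

Now $-\alpha_j$ is the ratio of the averages of $Z_j^\circ$ and $O_j$ over $\mathcal D_2$, and $EO_j\ge1/M$. Let $g=\bar Z\in\mathbb R^p$. By (11) and Hoeffding's inequality, w.h.p.,

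$$|\alpha_j|\le\gamma_j,\qquad|g_j|\le\gamma_jU,\qquad\text{where }\gamma_j=M\big(\|b_j\|+\sqrt{t/n}\big).\tag{12}$$

By (7), every $R$ with $|R|\le s$ satisfies

$$\sum_{j\in R}\gamma_j^2\le M\lambda,\qquad\text{and}\qquad\sum_{j\in R}\gamma_j^2\le M\lambda\delta^2\ \text{ if }R\cap S=\emptyset.\tag{13}$$

Given $\omega$, the coordinates of $\xi=Z-g$ are independent, centered and bounded. Each vector in $\mathcal W(Q)$ has unit norm and at most $s$ nonzero entries. Therefore every $I\in\mathcal I_T$ satisfies

$$\|\bar I\|_{L^2}\le M,\qquad\|I\|_{\psi_2}\le M(1+\lambda^{-1/2}).\tag{14}$$

### S.3. Strength of the instruments

Let $\Gamma=Egg^T$, and let $\Gamma^0$ be $\Gamma$ with its diagonal set to zero. Conditional independence gives $E\widehat\Gamma=\Gamma^0$.

**Lemma S2.** *W.h.p.,*

$$\max_{|R|\le s}\|(\widehat\Gamma-\Gamma^0)_{R,R}\|_2\le\ell^6\lambda,\qquad\|\Gamma^0_{R_*,R_*}\|_2\le\ell^6\lambda\quad\text{for }R_*=S\setminus\widetilde S.$$

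*This holds for rule (4), and also for rule (6) under the condition of Theorem 3.*

*Proof.* Split $ZZ^T$ into $gg^T$, $\xi\xi^T$ and $g\xi^T+\xi g^T$. We bound the sampling error of each part on $R\times R$, uniformly over the at most $p^s$ sets $R$ of size $s$.

By (12) and Bernstein's inequality, entry $(j,k)$ of the first part has error at most $C\gamma_j\gamma_k\sqrt{t/n}$. By (7) and (13), its Frobenius error is at most $M\lambda\delta$.

By (F1) with $x=Cst$, the second part has error at most $C(\sqrt{st/n}+st/n)\le C\lambda\delta$.

For the third part, condition on the latent states. W.h.p. the average of $U^2$ is at most $C$. For a unit vector $w$ supported on $R$, the average of $(w^Tg)(w^T\xi)$ is then centered and sub-Gaussian with variance proxy $M\lambda/n$. A union bound over $R$ and over $1/4$-nets of size $9^s$ bounds the spectral error by $M\sqrt{\lambda st/n}\le M\lambda\delta$.

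Deleting the diagonal at most doubles a spectral norm. Thus the first maximum in the lemma is at most $M\lambda\delta\le\ell^6\lambda$.

Consider rule (4). For $S'\supseteq S$, the bound just proved and (13) show that the criterion is at most $M\lambda\delta$. The same then holds at $\widetilde S$. Hence $\|\Gamma^0_{R_*,R_*}\|_2\le M\lambda\delta\le\ell^6\lambda$.

Consider rule (6). By Hoeffding's inequality, all entries of $\widehat\Gamma-\Gamma^0$ are at most $C\sqrt{t/n}$ in absolute value. For $j\notin S$, $|\Gamma_{jk}|\le2E|g_j|\le M\sqrt{t/n}$. If $R_*\neq\emptyset$, then $\widetilde S$ contains an index outside $S$. All entries of $\Gamma^0$ in the rows $R_*$ are therefore at most $M\sqrt{t/n}$ in absolute value. This gives $\|\Gamma^0_{R_*,R_*}\|_2\le Ms\sqrt{t/n}\le\ell^6\lambda$. ∎

The *weight* of a linear combination is the sum of the absolute values of its coefficients.

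**Lemma S3.** *Let $\|w\|\le1$, with $w$ supported on $S\setminus Q$. There is a combination $w'$ of $\mathcal W(Q)$, of weight at most $M$, such that $\|(w-w')^Tg\|_{L^2}\le4\ell^3\sqrt\lambda$.*

*Proof.* By (13), we can choose $\eta=1/M$ so that $\eta^2\operatorname{tr}\Gamma_{R,R}\le\ell^6\lambda$ for all $|R|\le s$. We use matching pursuit (Mallat and Zhang (1993)). Start from $z=w$. While some $f\in\mathcal W(Q)$ has $|f^Tz|>\eta$, replace $z$ by $z-(f^Tz)f$. Each step lowers $\|z\|^2$ by $(f^Tz)^2\ge\eta|f^Tz|$. The process therefore stops at $z=w-w'$, where $w'$ has weight at most $1/\eta$, $\|z\|\le1$, and $|f^Tz|\le\eta$ for all $f\in\mathcal W(Q)$.

Write $z=z_1+z_2$, with the two parts supported on $R_1=\widetilde S\setminus Q$ and $R_*\setminus Q$. All coordinates of $z$ are at most $\eta$ in absolute value, so

$$z_i^T\Gamma z_i\le z_i^T\Gamma^0z_i+\ell^6\lambda,\qquad i=1,2.$$

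By Lemma S2, $z_2^T\Gamma z_2\le2\ell^6\lambda$.

Since $\Gamma^0\preceq\Gamma$, Lemma S2 and Weyl's inequality show that each ordered eigenvalue of $\widehat\Gamma_{R_1,R_1}$ exceeds the corresponding eigenvalue of $\Gamma_{R_1,R_1}$ by at most $\ell^6\lambda$. Expanding $z_1$ in the eigenbasis contained in $\mathcal W(Q)$ gives

$$z_1^T\widehat\Gamma z_1\le\eta^2\operatorname{tr}\Gamma_{R_1,R_1}+\ell^6\lambda\le2\ell^6\lambda.$$

Hence $z_1^T\Gamma z_1\le4\ell^6\lambda$. The triangle inequality in $L^2$ finishes the proof. ∎

The next lemma is the key step. Dropout distorts the score by a matrix that depends on the cell. The indicator products reduce this distortion to a positive scalar.

**Lemma S4.** *For every $|T|=r+1$ there is a function $\zeta(\omega)\in[0,C]$, with $\zeta\ge1/G$ on $\mathcal E$, and there are a scalar $I^0$ and an $r$-vector $I^1$ such that*

$$\|\bar I^0-\zeta\|_{L^2}+\|\bar I^1-\zeta u\|_{L^2}\le G\ell.$$

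*Both $I^0$ and the coordinates of $I^1$ are combinations of $\mathcal I_T$ of weight at most $M$.*

*Proof.* All indices in this proof lie outside $T$. Put $\tilde b_k=b_k/\sqrt\lambda$, so that $\sum_k\|\tilde b_k\|^2\le rK$. Define

$$H=\sum_ka_k\nu_k\tilde b_k\tilde b_k^T,\qquad\zeta=\det H.$$

By Condition 2 and (9), $\|H\|_2\le C$ always, and $H\succeq I_r/G$ on $\mathcal E$. This gives the bounds on $\zeta$.

For $|J|=r-1$, define $q_J\in\mathbb R^r$ by letting $q_J^Tz$ be the determinant of the matrix with rows $\tilde b_j^T$, $j\in J$, and $z^T$. For $r=1$ this means $q_\emptyset=1$. Apply the Cauchy–Binet formula to $\det H$ and to $\det(H+zz^T)=\det H+z^T\operatorname{adj}(H)z$. This gives

$$\zeta=\sum_{|J|=r}a_J\nu_J\det(\tilde B_J)^2,\qquad\operatorname{adj}(H)=\sum_{|J|=r-1}a_J\nu_Jq_Jq_J^T.$$

By Hadamard's inequality, $\sum_J\det(\tilde B_J)^2\le C$ and $\sum_J\|q_J\|^2\le C$. In view of (10), we may take

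$$I^0=\sum_{|J|=r}\nu_J\det(\tilde B_J)^2\,O_J/\ell^r.$$

For $q_J\ne0$, let $w_J$ have entries $w_{J,k}=q_J^T\tilde b_k/\|q_J\|$ outside $T$ and zero on $T$. Then $\|w_J\|\le\sqrt K$. A determinant with a repeated row vanishes, so $w_J$ is supported on $S\setminus(T\cup J)$. From $\zeta u=\operatorname{adj}(H)Hu$ we obtain

$$\zeta u=\sum_J\nu_J\|q_J\|\,q_J\,a_J\chi_J,\qquad\chi_J=\lambda^{-1/2}\sum_kw_{J,k}a_k\nu_k\theta_k,\qquad|\chi_J|\le CU.$$

Let $w_J'$ be the approximation to $w_J$ given by Lemma S3, after rescaling, with $Q=T\cup J$. Define

$$\Xi_J=\frac{w_J'^TZ-\sum_kw_{J,k}\alpha_kO_k}{\ell^2\sqrt\lambda}=\frac{w_J^TZ^\circ+(w_J'-w_J)^TZ}{\ell^2\sqrt\lambda}.$$

We have $\sum_k|w_{J,k}|\theta_k^2\le K\beta\sqrt\lambda\,\|u\|^2$. Hence (11) and Lemma S3 give $\|\bar\Xi_J-\chi_J\|_{L^2}\le G\ell$. Set

$$I^1=\sum_J\nu_J\|q_J\|\,q_J\,O_J\Xi_J/\ell^{r-1}.$$

The factors $O_J$ and $\Xi_J$ involve disjoint sets of genes, so their conditional means multiply. Together with (10), this gives $\|\bar I^1-\zeta u\|_{L^2}\le G\ell$.

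Finally, $O_J\Xi_J$ is a combination of $\mathcal I_T$. Its weight is at most $M$, because $\lambda^{-1/2}\sum_k|w_{J,k}\alpha_k|\le M$ by (12) and (13). ∎

### S.4. The statistic $\Phi$

Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$, and assume the events above. For a given $T$, the *design* is the collection of values $(O_T,O_TY_T)$ in $\mathcal D_4$.

**Lemma S5.** *W.h.p., the design of every $T$ with $|T|=r+1$ has the following property. Let $v$ be a unit vector, $\Delta=B_T^Tv$ and $t'\ge t$. Given that design, with probability at least $1-e^{-t'}$,*

$$\|\Delta\|/M-M\tau\sqrt{t'/t}\ \le\ \Phi(T,v)\ \le\ M\|\Delta\|+M\tau\sqrt{t'/t}.$$

*Proof.* **The regression function.** Let $E_T$ denote expectation when the law of $\omega$ is reweighted by the density $a_T/Ea_T$. By (8) and (9), this density is at most $G$ everywhere and at least $1/G$ on $\mathcal E$. For $f=f(\omega)\in L^2$, put

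$$F_f(z)=\frac{E_T(fe^{z^Tu})}{E_T(e^{z^Tu})},\qquad z\in\mathbb C^r.$$

There is a radius $\varrho_0=1/G\le1$ such that $|E_Te^{z^Tu}-1|\le1/2$ for $\|z\|\le\varrho_0$. On this ball $F_f$ is holomorphic and bounded by $G\|f\|_{L^2}$. By Cauchy's estimates, on the ball of radius $\varrho_0/2$:

- the Hessian of $F_f$ has norm at most $G\|f\|_{L^2}$;
- $F_f$ is within $G\|f\|_{L^2}2^{-k}\le G\|f\|_{L^2}/n$ of its Taylor polynomial of degree $k$.

Also $\nabla F_f(0)=\operatorname{Cov}_T(f,u)$. For $\|y\|\le\sqrt{r+1}$, the point $z=\ell B_T^Ty$ has norm at most $(r+1)\beta\ell\le\varrho_0/2$.

By (9), given $O_T=1$ and $Y_T=y$, the law of $\omega$ has density $a_Te^{z^Tu}/E(a_Te^{z^Tu})\le G$ with respect to its unconditional law. Consequently every combination $I$ of $\mathcal I_T$ satisfies

$$E(I\mid O_T=1,Y_T=y)=F_{\bar I}(\ell B_T^Ty).\tag{15}$$

Moreover, the $\psi_2$ bound in (14) persists under this conditioning.

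**The design.** By (9), $P(O_T=1)\ge1/M$, so w.h.p. $N\ge n/M$. Given $O_T=1$, the density of $Y_T$ is at most $3\prod_{j\in T}h_j\le G$. Write $y^\perp=y-vv^Ty$. For any polynomial $q$, Fubini's theorem shows that

$$\{y\in[-1,1]^{r+1}:|v^Ty-q(y^\perp)|\le\eta\}$$

has volume at most $C\eta$. For a suitable $\eta=1/G$, its probability is thus at most $1/4$.

As $v$ and the polynomial $q$ of degree at most $k$ vary, these sets have VC dimension at most $C(k+1)^{r+1}\le C\sqrt n$. Since $n\ge Mt$, (F2) shows that w.h.p. all their empirical frequencies are at most $1/2$. Hence, for all $v$,

$$1/G\le\mathbb E_N\varepsilon^2\le r+1.\tag{16}$$

**The conditional mean.** Let $D(I)$ be the mean of $\mathbb E_N(\varepsilon I)$ given the design. It is linear in $I$. Since $B_T^Ty=B_T^Ty^\perp+(v^Ty)\Delta$, the Hessian bound gives

$$\big|F_{\bar I}(\ell B_T^Ty)-F_{\bar I}(\ell B_T^Ty^\perp)-\ell(v^Ty)\operatorname{Cov}_T(\bar I,\Delta^Tu)\big|\le G\|\bar I\|_{L^2}\,\ell^2\|\Delta\|.$$

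The residual $\varepsilon$ is orthogonal to polynomials of degree at most $k$ in $Y_T^\perp$, and $\mathbb E_N(\varepsilon\,v^TY_T)=\mathbb E_N\varepsilon^2$. With (15) and the Taylor approximation, this yields

$$\big|D(I)-\ell\,(\mathbb E_N\varepsilon^2)\operatorname{Cov}_T(\bar I,\Delta^Tu)\big|\le G\|\bar I\|_{L^2}\big(\ell^2\|\Delta\|+1/n\big).\tag{17}$$

By (14), $\max_{I\in\mathcal I_T}|D(I)|\le M(\|\Delta\|+1/n)$.

For the lower bound, let $\Delta\ne0$ and $\Delta_0=\Delta/\|\Delta\|$. Put

$$f_0=\Delta_0^T(u-E_Tu),\qquad I^*=\Delta_0^TI^1-(\Delta_0^TE_Tu)I^0.$$

By Lemma S4, $I^*$ has weight at most $M$, $\|\bar I^*-\zeta f_0\|_{L^2}\le G\ell$ and $\|\bar I^*\|_{L^2}\le G$. Using (8) and the smallness of $\ell$,

$$\operatorname{Cov}_T(\bar I^*,\Delta_0^Tu)=E_T(\bar I^*f_0)\ge E_T(\zeta f_0^2)-G\ell\ge1/G.$$

Then (16) and (17) give

$$D(I^*)\ge(\ell/G-G\ell^2)\|\Delta\|-G/n\ge\|\Delta\|/M-G/n.$$

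By linearity and the bound on the weight, $\max_{I\in\mathcal I_T}|D(I)|\ge\|\Delta\|/M-G/n$.

**The fluctuation.** Given the design, the values of $I$ in different cells are independent. By (14), (16) and $N\ge n/M$, the variable $\mathbb E_N(\varepsilon I)-D(I)$ has conditional $\psi_2$ norm at most

$$M(1+\lambda^{-1/2})/\sqrt n\le M\tau/\sqrt t.$$

A union bound over $\mathcal I_T$, together with $1/n\le\tau$, proves the lemma. ∎

### S.5. Proof of Theorems 1 and 3

Put $x(A,j,c)=\|b_j-B_A^Tc\|/\tau$. Call $A$ *regular* if $\sigma_r(B_A)\ge\frac12\sqrt{\lambda/(rs)}$.

Suppose $A$ is not regular, and take a unit vector $z$ with $\|B_Az\|<\frac12\sqrt{\lambda/(rs)}$. By Condition 2, some $j\notin A$ has $|b_j^Tz|\ge\sqrt{\lambda/s}$. For that $j$,

$$x(A,j,c)\ge1/(2\delta)\qquad\text{for all }c\in[-1,1]^r.\tag{18}$$

Let $\mathcal T$ be the set of triples $(A,j,c)$, with $c\in\mathcal G$, for which $A$ is regular or $x\ge1/(2\delta)$. For each integer $m\ge1$, at most $p^{r+1}(Cm\sqrt s)^r$ triples in $\mathcal T$ have $x\le m$. Indeed, for regular $A$ the constraint confines $c$ to a ball whose radius is $2m\sqrt{rs}$ mesh widths. The other triples count only if $m\ge1/(2\delta)$, and then $|\mathcal G|\le(3\sqrt s/\delta)^r\le(6m\sqrt s)^r$.

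Apply Lemma S5 to each triple in $\mathcal T$ with $t'=Ct(1+x)$. By this count, the failure probabilities sum to at most $e^{-t}/100$. Since $\|\Delta\|=\tau x/\sqrt{1+\|c\|^2}$, we get

$$x/M-M\sqrt{1+x}\le\Phi/\tau\le M(1+x).$$

Thus, for one fixed $M_*$ of type $M$, w.h.p.

$$(1+x)/M_*\le1+\Phi(A,j,c)/\tau\le M_*(1+x)\qquad\text{on }\mathcal T.\tag{19}$$

We use the maximal volume principle (Goreinov and Tyrtyshnikov (2001)). Let $A^*$ maximize $|\det B_A|$. By Cramer's rule, every $b_j$ equals $B_{A^*}^Tc_j$ for some $c_j\in[-1,1]^r$. So $A^*$ is regular, by (18). Rounding $c_j$ to $\mathcal G$ gives $x\le\sqrt{rK}$. By (19), the anchor criterion is at most $CM_*\tau$ at $A^*$, and therefore also at $\widehat A$.

If $\widehat A$ were not regular, (18) and (19) would give $1/(2\delta)\le CM_*^2$, contradicting $\delta\le1/M$. So $\widehat A$ is regular. In particular $\widehat A\subseteq S$, and (19) applies to all its triples.

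Take $C_1$ with $\Lambda^{C_1}\ge M_*$. For $j\notin\widehat A$, (19) has three consequences.

- If $j\notin S$, then $x(\widehat A,j,0)=0$, so the threshold sets $\hat c_j=0$.
- If the threshold sets $\hat c_j=0$, then $x(\widehat A,j,0)\le M_*(1+\Lambda^{C_1})$.
- Otherwise, $x(\widehat A,j,\hat c_j)\le CM_*^2$.

Hence the rows of $B-\widehat\Theta B_{\widehat A}$ vanish outside $S$ and have norm at most $\Lambda^C\tau$ on $S$. The claims about $\widehat S$ follow. Finally, $\sigma_r(B)^2\ge\lambda$ gives

$$L(V,\widehat V)=2\|(I_p-\widehat V\widehat V^T)V\|_F^2\le\frac2\lambda\|B-\widehat\Theta B_{\widehat A}\|_F^2\le\Lambda^C\frac{s\tau^2}\lambda=\Lambda^C\delta^2.$$

The screening rule entered only through Lemma S2, so the bound holds for both rules.

For the running time, (7) and $\beta^2\le\Lambda\le1/\delta$ give $1/\delta\le n$. Thus $|\mathcal G|\le(3n\sqrt s)^r$. There are at most $p^{r+1}|\mathcal G|$ regressions, each with at most $(k+1)^{r+1}$ regressors and $3p^r$ instruments. There are at most $p^{2r}$ eigendecompositions. ∎

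### S.6. Proof of Theorem 2

We use Fano's inequality in the following form. Suppose $N_0$ models are pairwise at loss greater than $4\eta$, and each has Kullback–Leibler (KL) divergence at most $\mathsf k$ from a common law. Then every estimator has loss above $\eta$ with probability at least $1-(\mathsf k+\log2)/\log N_0$ under one of them. In this proof, constants depend only on $r$.

Let $m=\lceil\lambda/\beta^2\rceil+m_0$, where $m_0\ge r+1$ is a large constant. Then $\lambda\le m\beta^2\le(m_0+2)\lambda$, and $rm\le s/2$ if $K_0$ is large.

For each $a\in[r]$, give $m$ genes the loading $\beta e_a$. Give the remaining genes the loadings $z_je_1$, where $z$ has at most $s/2$ nonzero entries, $|z_j|\le\beta$ and $\|z\|^2\le m\beta^2$. For large $K_0$, Condition 2 holds, and both score distributions below satisfy Condition 1.

The columns of $B$ have disjoint supports, and only the first varies. It has the form $(f,z)$ with $f$ fixed and $\|f\|^2=m\beta^2$. Let $\vartheta$ be the angle between $(f,z)$ and $(f,z')$. Then

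$$\frac{\|z-z'\|^2}{4\|f\|^2}\le\sin^2\vartheta\le\frac{\|z-z'\|^2}{\|f\|^2},$$

where the lower bound follows from Lagrange's identity. The loss between the two models is therefore

$$2\sin^2\vartheta\asymp\|z-z'\|^2/\lambda.\tag{20}$$

**(a)** Take Gaussian scores, $\mu=0$, no missing entries and $t=\log p$. There are at least $\exp(s\log p/C)$ binary vectors $\sigma$ of length $p-rm$ with exactly $\lfloor s/2\rfloor$ ones and pairwise Hamming distances at least $s/C$ (Massart (2007), Lemma 4.10). Put $z=\epsilon\sigma$, where $\epsilon^2=c_1(\lambda/s)(1\wedge\delta^2)$ and $c_1$ is small.

All the first columns have the same squared norm $\lambda'\asymp\lambda$. The KL divergence between two samples is

$$\frac{n\lambda'^2\sin^2\vartheta}{2(1+\lambda')}\le Cc_1s\log p.$$

By (20), the pairwise losses are at least of order $c_1(1\wedge\delta^2)$. Since $s\ge K_0$, Fano's inequality proves (a).

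**(b)** We hide a Gaussian shift behind a truncated exponential tilt. A related device underlies the logarithmic rates for mean estimation in Ma et al. (2024).

Let $\kappa=\beta\wedge2\sqrt{\log n}$, so that $\kappa\ge1$, and put

$$\epsilon^2=c_1\min\{\kappa^{-2},e^{\kappa^2/4}/n\},\qquad c_1\le1/16.$$

Take $u$ uniform on $\{\pm1\}^r$, $\mu=0$ and $\rho_j\equiv1$. For $\sigma\in\{0,1\}^m$, let $z_j=\beta-\epsilon\sigma_j$ on $m$ fixed genes and $z_j=0$ elsewhere. Genes with $\sigma_j=1$ have

$$\pi_j(x)=\tfrac12\exp\{\epsilon\,[\,|x|-\beta\,]_\kappa+\epsilon^2/2\},$$

where $[\,\cdot\,]_\kappa$ clips its argument to $[-\kappa,\kappa]$. All other genes have $\pi_j\equiv1/2$. Since $\epsilon\kappa\le1/4$, these functions have the stated properties.

Condition on $u_1=1$; the case $u_1=-1$ is symmetric. Put $y=x-\beta$. The observed subdensity of one of the $m$ genes is $\phi(y)/2$ if $\sigma_j=0$. If $\sigma_j=1$, it is

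$$\tfrac12\phi(y)\exp\{\epsilon([\,|x|-\beta\,]_\kappa-y)\}.$$

The exponent vanishes for $|y|\le\kappa$, and is otherwise at most $2\epsilon|y|$ in absolute value. By the Cauchy–Schwarz inequality, the outcome "missing" contributes no more to the $\chi^2$ divergence than the observed values do. Thus the $\chi^2$ divergence for one entry is at most

$$\int_{|y|>\kappa}(e^{2\epsilon|y|}-1)^2\phi(y)\,dy\le C\epsilon^2e^{-\kappa^2/4}.$$

The entries are independent given the scores. So, even with the scores revealed, the sample under $\sigma$ has KL divergence at most $Cnm\epsilon^2e^{-\kappa^2/4}\le Cc_1m$ from the sample under $\sigma=0$.

The Varshamov–Gilbert lemma gives at least $2^{m/8}$ vectors $\sigma$ with pairwise Hamming distances at least $m/8$. By (20), their pairwise losses are at least of order $m\epsilon^2/\lambda\ge\epsilon^2/\beta^2$. For small $c_1$ and large $m_0$, Fano's inequality yields $\mathcal R\ge\epsilon^2/(C\beta^2)$. Finally, $\kappa^{-2}\ge1/(4\log n)$ and $e^{\kappa^2/4}/n=(e^{\beta^2/4}/n)\wedge1$. This proves (b). ∎
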